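# Superlinear Convergence and Stable Zigzagging of the Modified Barzilai–Borwein Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract** On two-dimensional strictly convex quadratics, the Barzilai–Borwein method is R-superlinear from almost all starting data. We ask whether this survives the modification of Zheng and Zheng, whose stepsize is the Rayleigh quotient of $g_k-\gamma g_{k-1}$. The starting data are the initial point and the first two stepsizes. For constant $\gamma\ge0$, the property survives on all such quadratics if and only if $\gamma=0$ or $\gamma\ge1$. For each $0<\gamma<1$ we find an explicit, narrow interval of condition numbers on which it fails. For every matrix with such a condition number, in any dimension, an open set of starting data is attracted to a zigzag whose rate is comparable to the worst rate of steepest descent. We also determine exactly when all nonstationary two-dimensional runs are superlinear.

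**Keywords** Modified BB gradient method · R-superlinear convergence · Attracting cycle · Quadratic minimization

**Mathematics Subject Classification** 65K05 · 90C20 · 39A30

## 1 Introduction

This note concerns gradient methods for a strictly convex quadratic with condition number $\kappa>1$. The steepest descent (SD) method settles into a two-step zigzag [1], and its worst convergence factor is $c=(\kappa-1)/(\kappa+1)$. The method of Barzilai and Borwein (BB) [2] is globally and R-linearly convergent [3,4], and its worst asymptotic factor is also $c$ [5]. In two dimensions, however, it converges with R-order $\sqrt2$ outside a null set of starting data [2,6]. Two-dimensional superlinear convergence has since been proved for related stepsizes; see, e.g., [7].

Periodic orbits have been used to show that cyclic gradient methods need not be superlinear [8,9]. The closest result to ours is due to Li, Jiang and Hong [10]. By a computer-assisted construction of an attracting cycle of period seven, they showed that BB fails to be superlinear on an open set of problems in each dimension $n\ge4$.

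Zheng and Zheng [11] derived a modified BB (MBB) method from the two-step secant condition of Ford and Moghrabi [12]. It has a parameter $\gamma_k>0$, and they report good results for constant values between $1/5$ and $3/4$. We ask for which parameters MBB keeps the two-dimensional superlinear convergence of BB. Counting the first two stepsizes among the starting data, we prove the following.

- For $n=2$ and any prescribed sequence $\gamma_k\ge1$, almost every run has R-order $\sqrt2$.
- For $n=2$ and constant $\gamma\ge0$, all infinite runs whose stepsizes are not eventually constant are superlinear exactly when $\gamma=0$ or $1-1/\kappa\le\gamma<1$.
- For each constant $\gamma\in(0,1)$ there is an interval of $\kappa$ in which MBB has an attracting zigzag, with convergence factor between $c^{3/2}$ and $c$. Every $\kappa>1$ occurs for some $\gamma$.

Thus, for MBB, failure on an open set begins in dimension two. It places no condition on the interior eigenvalues, and it can be verified by hand.

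Section 2 rewrites the method in spectral coordinates. The two-dimensional analysis is in Sect. 3, and the zigzag is constructed in Sect. 4. Section 5 concludes.

## 2 MBB Gradient Method in Spectral Coordinates

Let $f(x)=\frac12x^TAx-b^Tx$, where $A$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ and $\kappa=\lambda_n/\lambda_1>1$. Write $g_k=Ax_k-b$ and $R(g)=g^TAg/g^Tg$. The MBB method [11] is

$$x_{k+1}=x_k-\alpha_k^{-1}g_k\quad(k\ge0),\qquad \alpha_{k+1}=R(g_k-\gamma_kg_{k-1})\quad(k\ge1). \tag{1}$$

Its *starting data* are $(x_0,\alpha_0,\alpha_1)\in\mathbb R^n\times(0,\infty)^2$, and "almost all" refers to Lebesgue measure. Unless stated otherwise, $\gamma_k=\gamma\ge0$ is constant and $\theta=1-\gamma$.

A run is *infinite* if none of the vectors $g_k$ and $g_k-\gamma_kg_{k-1}$ vanishes. An infinite run is *stationary* if $\alpha_k$ is eventually constant, and *superlinear* if $\|g_k\|^{1/k}\to0$. It has *order* $\sqrt2$ if $-\log\|g_k\|$ eventually lies between two positive multiples of $2^{k/2}$.

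Since $g_{k+1}=(I-A/\alpha_k)g_k$, we have

$$\alpha_{k+2}=R\big((A-\theta\alpha_kI)g_k\big). \tag{2}$$

An earlier stepsize is thus fed back as a shift. Put $\bar\lambda=(\lambda_1+\lambda_n)/2$ and write

$$\lambda_i=\bar\lambda(1+c\tau_i),\qquad \alpha_k=\bar\lambda(1+ct_k),\qquad \xi(t)=\theta t-\gamma/c .$$

Then $\tau_1=-1$, $\tau_n=1$ and $\theta\alpha_k=\bar\lambda(1+c\,\xi(t_k))$. If $d_i^k$ are the components of $g_k$ in an orthonormal eigenbasis, then

$$d_i^{k+1}=\frac{c(t_k-\tau_i)}{1+ct_k}\,d_i^k,\qquad t_{k+2}=\frac{\sum_i\tau_i(\tau_i-\xi(t_k))^2(d_i^k)^2}{\sum_i(\tau_i-\xi(t_k))^2(d_i^k)^2}. \tag{3}$$

Now let $n=2$. If $g_k$ is an eigenvector, then (2), when defined, gives $g_{k+3}=0$. If $\alpha_k$ is an eigenvalue, then $g_{k+1}$ is zero or an eigenvector. Hence an infinite run has $d_1^kd_2^k\neq0$ for all $k$, and $|t_k|<1$ for $k\ge2$. As in [2], we pass to logarithms:

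$$p_k=\log\left|\frac{d_2^k}{d_1^k}\right|,\qquad u_k=\log\frac{1+t_k}{1-t_k}.$$

For $k\ge2$, the relations (3) become

$$p_{k+1}=p_k-u_k,\qquad u_{k+2}=2p_k+\Psi(u_k), \tag{4}$$

where, with $t=\tanh(u/2)$ and $\xi=\xi(t)$,

$$\Psi(u)=2\log\left|\frac{\xi-1}{\xi+1}\right|,\qquad \Psi'(u)=\frac{2\theta(1-t^2)}{\xi^2-1}. \tag{5}$$

Conversely, every real solution of (4) on $k\ge0$ comes from an infinite run. We call $(p_k,u_k,u_{k+1})$ the *state*. Writing $\Psi_k=\Psi(u_k)$ and eliminating $p_k$ gives

$$u_{k+3}-u_{k+2}+2u_k=e_k,\qquad e_k:=\Psi_{k+1}-\Psi_k. \tag{6}$$

In particular, a stationary run eventually has $u_k=0$ and $p_k=-\Psi(0)/2$, and it converges with factor $c$. For variable parameters, (2)–(6) hold with $\gamma=\gamma_{k+1}$ at index $k$.

## 3 Convergence Analysis in Two Dimensions

Throughout this section $n=2$ and $u^\pm=\max\{\pm u,0\}$. We begin with three lemmas.

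**Lemma 3.1** *The function $\Psi$ has the following properties.*

(a) *If $\gamma\ge1$, then $0<\Psi\le2\log\kappa$ and $-2(1-1/\kappa)\le\Psi'\le0$.*

(b) *If $1-1/\kappa<\gamma<1$, then $\Psi$ is bounded and strictly increasing, and*

$$\Omega:=\Psi(+\infty)-\Psi(-\infty)=2\log\frac{\gamma^2\kappa}{(1-\theta\kappa)(\kappa-\theta)}>0.$$

(c) *If $\gamma=1-1/\kappa$, then $\Psi$ is strictly increasing and $\Psi(u)-2u^+$ is bounded.*

(d) *If $0<\gamma<1-1/\kappa$, then $\Psi$ tends to $+\infty$ at exactly one point $u_*$. It is strictly increasing on $(-\infty,u_*)$, strictly decreasing on $(u_*,\infty)$, and has finite limits at $\pm\infty$.*

*Proof* We have $e^{\Psi/2}=|\lambda_2-\theta\alpha|/|\lambda_1-\theta\alpha|$, where $\alpha=\bar\lambda(1+ct)$ ranges over $(\lambda_1,\lambda_2)$. Always $\xi<1$, and $\xi<-1$ exactly when $\theta\alpha<\lambda_1$. Together with (5), this gives (b), (d), the signs of $\Psi'$ in (a) and (c), and the bounds on $\Psi$ in (a).

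In case (c), $|\xi+1|=\theta(1-t)=2\theta/(1+e^u)$, which gives the stated growth. In case (a), $-\xi-1>|\theta|(t+1/c)$, so $\xi^2-1>2|\theta|(t+1/c)$. Hence

$$|\Psi'|\le\frac{1-t^2}{t+1/c}\le\frac{2(1+t)}{t+1/c}\le\frac{4c}{1+c}=2\Big(1-\frac1\kappa\Big).\qquad\square$$

**Lemma 3.2** *Every infinite run satisfies*

$$-\log\|g_k\|=\min\Big\{\sum_{j=2}^{k-1}u_j^+,\ \sum_{j=2}^{k-1}u_j^-\Big\}+O(k).$$

*In particular, a run with bounded $\{u_k\}$ is not superlinear.*

*Proof* By (3), step $j$ multiplies $|d_1|$ and $|d_2|$ by

$$\frac{2c}{(1+ct_j)(1+e^{-u_j})}\quad\text{and}\quad\frac{2c}{(1+ct_j)(1+e^{u_j})}.$$

The logarithms of these factors are $-u_j^-+O(1)$ and $-u_j^++O(1)$. Sum over $j$ and take the larger component. $\square$

Put $v_k=u_k+u_{k+1}$, and define $h_j$ by $(z^2-2z+2)^{-1}=\sum_{j\ge0}h_jz^j$. This series has radius of convergence $\sqrt2$, so $\sum|h_j|<\infty$ and $\sum(-1)^jh_j=1/5$.

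**Lemma 3.3** *If $\{\Psi_k\}$ is bounded along an infinite run, then either the run has order $\sqrt2$, or*

$$v_k=\sum_{j\ge0}h_je_{k+j}\quad\text{for all }k\ge2. \tag{7}$$

*For constant $\gamma>1-1/\kappa$, some solution of (4) on $k\ge0$ satisfies (7) and has $u_0=1$.*

*Proof* Equation (6) reads $v_{k+2}-2v_{k+1}+2v_k=e_k$. The right side of (7) is a bounded solution of this equation. Therefore

$$v_k=\operatorname{Re}\big(K(1+\mathrm i)^k\big)+\sum_jh_je_{k+j}$$

for some $K\in\mathbb C$. If $K=0$, we have (7).

Suppose $K\ne0$. For large $k$, the terms $v_k,\dots,v_{k+7}$ include one above $|K|2^{k/2}/2$ and one below its negative. Also $u_k=O(2^{k/2})$ and $u_k^\pm+u_{k+1}^\pm\ge v_k^\pm$. Lemma 3.2 now gives order $\sqrt2$.

For the last claim, fix $u_0=1$. Each pair $(v_0,v_1)\in\mathbb R^2$ then determines a solution of (4). Since $\Psi$ is bounded and continuous, so is the map

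$$(v_0,v_1)\mapsto\Big(\sum_jh_je_j,\ \sum_jh_je_{j+1}\Big).$$

It has a fixed point by Brouwer's theorem, and there $K=0$. $\square$

The next two proofs use quadratic forms of the kind found in the circle and passivity criteria of control theory [13].

**Theorem 3.1** *Let $n=2$, and let $\gamma_k\ge1$ be any sequence fixed in advance. Then almost all starting data give an infinite run of order $\sqrt2$.*

*Proof* By Lemma 3.1(a), $\{\Psi_k\}$ is bounded. Let $\Gamma\subset\mathbb R^3$ be the set of states at $k=2$ whose solutions satisfy (7). We first show that $\Gamma$ is a null set.

Take two such solutions, and let $P_k,U_k,W_k$ be the differences of their values of $p_k,u_k,\Psi_k$. Then

$$U_k=P_k-P_{k+1},\qquad W_k=U_{k+2}-2P_k .$$

By Lemma 3.1(a), $W_k=\beta_kU_k$ with $-2(1-1/\kappa)\le\beta_k\le0$. Define

$$N_k=\tfrac12(P_k+P_{k+1})^2+\tfrac23P_{k+2}^2-\tfrac32\big(U_k+\tfrac23P_{k+2}\big)^2 .$$

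Expansion in $P_k,\dots,P_{k+3}$ gives

$$N_{k+1}-N_k=(P_k+P_{k+3})^2-W_k(W_k+2U_k)\ge\frac{W_k^2}{\kappa-1}. \tag{8}$$

The sequences $W_k$ and $U_k+U_{k+1}$ are bounded, the latter by (7). Since $2P_k=U_{k+2}-W_k$, we have

$$(P_k,P_{k+1},P_{k+2})=\tfrac12U_k(1,-1,1)+O(1), \tag{9}$$

and so $N_k=-\frac52U_k^2+O(1+|U_k|)$. Thus $N_k$ is bounded above. It follows from (8) that $U_k$ is bounded and that $W_k\to0$.

Subtracting the two instances of (7) now gives $U_k+U_{k+1}\to0$. The error in (9) is therefore $o(1)$, and $N_2\le\lim N_k\le0$.

The three linear forms squared in $N_2$ are coordinates on the state space. The inequality $N_2\le0$ says that, on $\Gamma$, the first two are Lipschitz functions of the third. Hence $\Gamma$ is null.

It remains to pass from states to starting data. The run is infinite unless a component of $g_0$ vanishes, or $\alpha_j$ or $\theta_j\alpha_j$ is an eigenvalue for some $j\in\{0,1\}$, where $\theta_j=1-\gamma_{j+1}$. Outside this null set, (2) gives, for $j=0,1$,

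$$u_{j+2}=2p_{j+1}+X_j(\alpha_j),\qquad X_j(\alpha)=2\log\left|\frac{(\lambda_2-\theta_j\alpha)(\lambda_1-\alpha)}{(\lambda_1-\theta_j\alpha)(\lambda_2-\alpha)}\right| .$$

Each difference $p_{j+1}-p_j$ depends only on $\alpha_j$. We may therefore use $p_2$ in place of $p_0$ as a coordinate. The map $(p_2,\alpha_1,\alpha_0)\mapsto(p_2,u_3,u_2)$ is then triangular, with Jacobian $X_1'(\alpha_1)X_0'(\alpha_0)$. This is nonzero almost everywhere, because the rational function in $X_j$ is nonconstant when $\theta_j\ne1$. So the preimage of $\Gamma$ is null, and Lemma 3.3 completes the proof. $\square$

**Theorem 3.2** *Let $n=2$ and let $\gamma\ge0$ be constant. All nonstationary infinite runs are superlinear if and only if*

$$\gamma=0\qquad\text{or}\qquad 1-1/\kappa\le\gamma<1 .$$

*If $1-1/\kappa<\gamma<1$, each such run either has order $\sqrt2$ or satisfies*

$$\lim_{k\to\infty}k^{-2}\log\|g_k\|=-\Omega/20 . \tag{10}$$

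*The second alternative occurs on a nonempty null set of starting data.*

*Proof* **Sufficiency.** The case $\gamma=0$ is classical [2,6]. There $\Psi(u)=-2u$, so $u_{k+2}-u_{k+1}+2u_k=0$ for large $k$. The characteristic roots are $(1\pm\mathrm i\sqrt7)/2$, and Lemma 3.2 gives order $\sqrt2$ for every nonzero solution.

Let $1-1/\kappa\le\gamma<1$, and put

$$E_k=2\big(p_k+\tfrac12\Psi(0)\big)^2+u_k^2+u_{k+1}^2 .$$

By (4),

$$E_{k+1}-E_k=(u_{k+2}-u_k)^2+2u_k\big(\Psi(u_k)-\Psi(0)\big)\ge0. \tag{11}$$

Suppose $E_k$ is bounded. Since $\Psi$ is strictly increasing, (11) forces $u_k\to0$. Then $E_k\to0$ by (4), so $E_k\equiv0$ and the run is stationary. A nonstationary run therefore has $E_k\to\infty$. By (4), it also has

$$M_k:=\max\{|u_k|,|u_{k+1}|,|u_{k+2}|\}\to\infty .$$

*Case $1-1/\kappa<\gamma<1$.* By Lemma 3.3 we may assume (7). Then $v_k$ is bounded, so $|u_k|\to\infty$ and the signs $\varepsilon_k$ of $u_k$ eventually alternate. Hence $e_k=-\varepsilon_k\Omega+o(1)$, and (7) yields

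$$|u_{k+1}|-|u_k|=-\varepsilon_kv_k\to\Omega\sum_j(-1)^jh_j=\Omega/5 .$$

Both sums in Lemma 3.2 are asymptotic to $\Omega k^2/20$, which proves (10). The solution with $u_0=1$ from Lemma 3.3 is nonstationary by (11), so this alternative does occur.

The state map $(p,u,u')\mapsto(p-u,u',2p+\Psi(u))$ is injective, and its Jacobian has absolute value $2+\Psi'(u)\ge2$. Consider the states with $|u|\le r$ whose solutions satisfy (7). After $k$ steps they lie in the set

$$|u|\le r+Ck,\qquad |u+u'|\le C,\qquad |2p-u|\le C,$$

where $C$ depends only on $\sup|\Psi|$. This set has volume $O(k)$, whereas volumes have grown by a factor of at least $2^k$. These states thus form a null set. The last step of the proof of Theorem 3.1 transfers this to the starting data.

*Case $\gamma=1-1/\kappa$.* We claim that there is an integer $J$ such that, for all large $k$ and both signs,

$$\max_{0\le j\le J}u_{k+j}^\pm\ge M_k/J .$$

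Since $M_k\to\infty$, the claim and Lemma 3.2 give superlinear convergence.

If the claim is false, choose $k_J\to\infty$ at which the inequality fails, and pass to a subsequence on which it fails for the same sign. By (6) and Lemma 3.1(c), a further subsequence of $(u_{k_J+j}/M_{k_J})_{j\ge0}$ converges termwise to a nonzero solution of

$$\omega_{j+3}-\omega_{j+2}+2\omega_j=2\omega_{j+1}^+-2\omega_j^+ .$$

This solution is everywhere nonpositive or everywhere nonnegative. It thus satisfies a linear recurrence whose characteristic polynomial is, respectively,

$$z^3-z^2+2=(z+1)(z^2-2z+2)$$

or

$$z^3-z^2-2z+4=z(z-1)^2+(z^2-3z+4).$$

Neither polynomial has a positive root. However, $\sum|\omega_j|z^j$ is a nonzero proper rational function with nonnegative Taylor coefficients. By Pringsheim's theorem it has a pole on the positive axis, and the reciprocal of that pole is a positive root. This contradiction proves the claim.

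**Necessity.** By Lemma 3.2, it suffices to find a nonstationary solution of (4) with bounded $\{u_k\}$ in each remaining case.

*Case $\gamma\ge1$.* Take the solution with $u_0=1$ from Lemma 3.3. The constant solution also satisfies (7), so the argument following (9) shows that $u_k$ is bounded. The state map is injective because $2+\Psi'>0$. Hence the solution never reaches the constant state.

*Case $0<\gamma<1-1/\kappa$ with $u_*\ge0$.* Let $G$ be the inverse of $\Psi$ restricted to $(u_*,u_*+1]$. Fix $p_0$ with $u_*-2p_0\ge\Psi(u_*+1)$. The map

$$(u_k)_{k\ge0}\mapsto\Big(G\Big(u_{k+2}-2p_0+2\sum_{j<k}u_j\Big)\Big)_{k\ge0}$$

sends $[u_*,u_*+1]^{\mathbb N}$ into itself and is continuous in the product topology. By the Schauder–Tychonoff theorem it has a fixed point. This gives a solution of (4) with $0\le u_*<u_k\le u_*+1$ for all $k$, which is nonstationary.

*Case $0<\gamma<1-1/\kappa$ with $u_*<0$.* We seek a solution of period three, with $(u_0,u_1,u_2)=(-y-z,y,z)$, $y,z<u_*$ and $2p_0=z-\phi$. Put $Y(u)=\Psi(u)+3u$. Then (4) is equivalent to

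$$Y(z)=y+\phi,\qquad Y(y)+4z=\phi,\qquad \Psi(-y-z)=\phi .$$

By Lemma 3.1(d), $Y$ is an increasing homeomorphism from $(-\infty,u_*)$ onto $\mathbb R$. For each $\phi$, so is $y\mapsto Y(y)+4Y^{-1}(y+\phi)$. The first two equations therefore determine $y,z<u_*$ as continuous functions of $\phi\in\mathbb R$.

Since $-y-z>0>u_*$, the function $\phi\mapsto\Psi(-y-z)$ is continuous and bounded. It has a fixed point, which solves the third equation. The resulting solution has $u_0>0>u_1$, so it is nonstationary. $\square$

## 4 A Stable Zigzag in Every Dimension

The slow runs just constructed might form a null set. We now obtain an open set of slow runs, for any $n\ge2$. For $0<\gamma<1$ and $0<T<1$, put

$$a=2\theta(1-T),\qquad q=\frac{(1-T)^2}{T}.$$

As functions of $T$, both $q+2a$ and $q+a$ decrease strictly from $+\infty$ to $0$. Let $T_-$ solve $q+2a=5$, and let $T_+$ solve $q+a=3$. We call $(\gamma,\kappa)$ a *trapping pair* if

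$$\frac{\kappa-1}{\kappa+1}=\frac{\gamma}{\sqrt{1+(1-\gamma)^2T}}\quad\text{for some }T\in(T_-,T_+). \tag{12}$$

**Lemma 4.1** *We have $T_-<T_+<1/3$. For every $\gamma\in(0,1)$, condition (12) defines a nonempty open interval of $\kappa$. For every $\kappa>1$, it holds on a nonempty open set of $\gamma$.*

*Proof* At $T_+$ we have $q+2a=3+a<5$, so $T_-<T_+$. At $T=1/3$ we have $q+a<8/3$, so $T_+<1/3$. The right side of (12) lies in $(0,1)$ and is strictly monotone in $T$, which gives the interval of $\kappa$.

The numbers $T_\pm$ depend continuously on $\gamma$, so (12) is an open condition. With $T=(T_-+T_+)/2$, the right side of (12) is continuous in $\gamma$. It tends to $0$ as $\gamma\to0$ and to $1$ as $\gamma\to1$. Hence every $\kappa>1$ occurs. $\square$

**Theorem 4.1** *Let $(\gamma,\kappa)$ be a trapping pair, with $T$ as in (12). Let $A$ be any symmetric positive definite matrix with condition number $\kappa$. Then there is a nonempty open set of starting data whose runs are infinite and satisfy*

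$$t_k-(-1)^k\sqrt T\to0,\qquad \frac{\|g_{k+2}\|}{\|g_k\|}\to\rho^2:=\frac{c^2(1-T)}{1-c^2T}. \tag{13}$$

*Moreover, $c^{3/2}<\rho<c$.*

*Proof* Let $D_-^k$ and $D_+^k$ be the norms of the projections of $g_k$ on the eigenspaces of $\lambda_1$ and $\lambda_n$. Put $p_k=\log(D_+^k/D_-^k)$, and put $\eta_i^k=d_i^k/D_-^k$ for each $i$ with $|\tau_i|<1$. Where $|t_k|<1$ and $\xi(t_k)\neq\pm1$, the relations (3) define a smooth map of the state $(p_k,u_k,u_{k+1},\eta^k)$:

$$p_{k+1}=p_k-u_k,\qquad u_{k+2}=2p_k+\Psi(u_k)+O(\|\eta^k\|^2),\qquad \eta_i^{k+1}=\frac{t_k-\tau_i}{1+t_k}\,\eta_i^k. \tag{14}$$

*The cycle.* Let $t=\sqrt T$, $\bar u=\log\frac{1+t}{1-t}$ and $\xi_\pm=\xi(\pm t)$. By (12),

$$\xi_+\xi_-=\gamma^2/c^2-\theta^2T=1,\qquad \xi_+-\xi_-=2\theta t. \tag{15}$$

Thus $\xi_-<-1<\xi_+<0$. The quantity $|\xi-1|/|\xi+1|$ is unchanged under $\xi\mapsto1/\xi$, so $\Psi(\bar u)=\Psi(-\bar u)=:\bar\Psi$. Consequently

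$$u_k=(-1)^k\bar u,\qquad p_k=\tfrac12(u_k-\bar\Psi),\qquad\eta^k=0 \tag{16}$$

is a solution of (14) with period two.

*Its stability.* The Jacobian of two steps along (16) is block diagonal. The variable $\eta_i$ has multiplier $(\tau_i^2-T)/(1-T)$, as in the SD zigzag [1]. This lies in $(-1,1)$, because $|\tau_i|<1$ and $T<1/2$. The remaining block is

$$\begin{pmatrix}1&-1&-1\\2&\beta_+&0\\2&-2&\beta_-\end{pmatrix},\qquad\beta_\pm=\Psi'(\pm\bar u).$$

By (15), $\xi_\pm^2-1=\pm2\theta t\,\xi_\pm$, so (5) gives $\beta_\pm=\pm(1-T)\xi_\mp/t$. Hence $\beta_++\beta_-=-a$ and $\beta_+\beta_-=-q$. With $\delta=4-2a-q$, the characteristic polynomial of the block is

$$z^3+(a-1)z^2+(\delta+a)z-\delta .$$

By the Schur–Cohn criterion [14], all roots of a real cubic $z^3+a_2z^2+a_1z+a_0$ lie in the open unit disc if and only if

$$|a_0+a_2|<1+a_1\quad\text{and}\quad|a_1-a_0a_2|<1-a_0^2 .$$

Here these conditions read $|a-(1+\delta)|<a+(1+\delta)$ and $a|1+\delta|<1-\delta^2$. Since $a>0$, they are equivalent to $-1<\delta<1-a$. This in turn says that $q+2a<5$ and $q+a>3$, that is, $T_-<T<T_+$.

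So (16) attracts all nearby states. Its state at $k=0$ is realized by some starting data, and the state depends continuously on nearby data. This gives the required open set.

*The rate.* Along these runs, (3) gives $D_-^{k+2}/D_-^k\to\rho^2$. The ratio $\|g_k\|/D_-^k$ has a positive limit along the even indices and along the odd indices. This proves (13). Finally,

$$c^{-2}<\rho^{-2}=1+\frac{c^{-2}-1}{1-T}<1+\tfrac32(c^{-2}-1)\le c^{-3},$$

where the last step is Bernoulli's inequality. $\square$

Asymptotically, these runs need more than two thirds as many iterations as the worst case of SD. We can now answer the question of Sect. 1.

**Corollary 4.1** *Let $\gamma\ge0$ be constant. The MBB method is superlinear from almost all starting data on every two-dimensional strictly convex quadratic with $\kappa>1$ if and only if $\gamma=0$ or $\gamma\ge1$.*

*Proof* The case $\gamma=0$ is the result of [2,6], and $\gamma\ge1$ is covered by Theorem 3.1. For $0<\gamma<1$, apply Lemma 4.1 and Theorem 4.1. $\square$

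A natural implementation chooses only $\alpha_0$ and takes the BB stepsize $\alpha_1=R(g_0)$. For $n\ge3$, this does not avoid the zigzag.

**Corollary 4.2** *Let $0<\gamma<1$, $n\ge3$ and $\alpha_1=R(g_0)$. Then (13) holds on a nonempty open set of triples $(A,x_0,\alpha_0)$.*

*Proof* Choose $A$ with simple eigenvalues, satisfying (12), and with $\tau_2=t=\sqrt T$. Start from the state (16) at $k=0$, and add a component $d_2^0$ to $g_0$. The first step annihilates this component. By (3), $t_2$ is a weighted mean of its former value $t$ and of $\tau_2=t$. Hence the state at $k=1$ lies on the cycle, whatever the value of $d_2^0$.

As $d_2^0$ increases from $0$ to $\infty$, the number $(R(g_0)/\bar\lambda-1)/c$ moves continuously from $\tanh p_0$ towards $t$. We need it to equal $t_1=-t$, so it suffices that $\tanh p_0<-t$. By (16), this means $\bar\Psi>2\bar u$, or equivalently $|\xi_+|>t$. By (15), the last inequality is equivalent to $(1+2\theta)T<1$, which holds because $T<1/3$.

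The multipliers of the cycle lie strictly inside the unit disc, and (14) depends smoothly on the eigenvalues. A fixed neighbourhood of the cycle therefore remains in the basin of attraction under small changes of $A$. The state at $k=1$ depends continuously on $(A,x_0,\alpha_0)$, and the claim follows. $\square$

Table 1 evaluates (12) and (13). Its first three parameters are among those tested in [11]. An exact example is $\gamma=1/5$, $c=1/\sqrt{29}$ and $T=1/4$, for which $\rho^2=3/115$.

**Table 1** Trapping intervals and convergence factors (rounded)

| $\gamma$ | Interval of $\kappa$ | Range of $\rho$ | SD factor $c$ |
|---|---|---|---|
| 1/5 | (1.4515, 1.4589) | 0.157–0.164 | ≈ 0.185 |
| 1/2 | (2.884, 2.909) | 0.433–0.449 | ≈ 0.487 |
| 3/4 | (6.834, 6.878) | 0.700–0.715 | ≈ 0.745 |
| 0.99 | (198.79, 198.85) | 0.987–0.988 | ≈ 0.990 |

## 5 Conclusions

For constant $\gamma>0$, the MBB method keeps the almost-everywhere superlinear convergence of BB on all two-dimensional quadratics exactly when $\gamma\ge1$. Every $\gamma\in(0,1)$, however small, creates an attracting zigzag for an interval of condition numbers. Every strictly convex quadratic with $\kappa>1$ has such a zigzag for an open set of $\gamma$.

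The trapping intervals are narrow, so these results do not conflict with the experiments in [11]. In dimension two, our open set uses the freedom to choose $\alpha_1$. We have not decided whether slow runs have positive measure when $0<\gamma<1-1/\kappa$ and (12) fails. Nor have we treated parameters $\gamma_k$ that depend on the computed stepsizes.
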